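# Dynamics of on-line learning with restricted training sets: every structural mismatch is equivalent to data noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, in learning from restricted training sets, an arbitrary teacher can be replaced by a noisy teacher which depends on a bounded number of local fields. The original teacher may be any Boolean function of its $N$ inputs. The two training sets can be generated jointly, with identical outputs and with input matrices that are close in operator norm. They therefore give nearly the same error landscapes and the same on-line dynamics, for all Lipschitz rules and for students of any width. For Gaussian inputs the optimal squared error with $k$ fields is of order $1/k$. We also find a necessary and sufficient condition, involving just one field, for two teachers to generate the same dynamics.

---

When a network with $N$ inputs is trained on $p=\alpha N$ examples which are used repeatedly, its weights become correlated with the data and its local fields cease to be Gaussian. This regime was analysed with dynamical replica theory [1] and generating functionals [2], and was solved exactly for Hebbian learning from a noisy perceptron [3]. Rigorous mean-field equations are now available for gradient flow [4], for large batches [5] and for single-example updates [6]. In all these theories the teacher is a possibly noisy function of a fixed number of fields. A task can also be unrealizable because the teacher has a structure which the student lacks. Inoue and Coolen [7] solved one such case, Hebbian learning from a reversed-wedge perceptron, and found that the mismatch could not be imitated by flipping outputs at a constant rate. This raises the question of which learning processes structural mismatch can produce, and which of them can also be produced by noise. Equivalences with noise have been found for regression with random features [8, 9], and for the Bayes-optimal error of deep teachers with random weights [10]. General universality theorems such as [11] change the distribution of the inputs, but retain a teacher with finitely many fields. In this letter we answer the question with no assumption on the teacher. Every mismatch is equivalent to noise, provided the noise may depend on a few fields.

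We consider inputs $\xi\in\mathbb R^N$ with independent components of zero mean and unit variance, obeying $\mathbb E e^{s\xi_i}\le e^{\kappa^2s^2/2}$ for all real $s$. This covers the Boolean inputs of [7] as well as Gaussian ones. Constants denoted by $C$ depend on $\kappa$ only. A *teacher* is any measurable $f:\mathbb R^N\to[-1,1]$. It gives the output $T=\pm1$ with probability $\frac12[1+Tf(\xi)]$. A training set $D$ consists of $p$ independent examples $(\xi^\mu,T^\mu)$, and $X$ is the $p\times N$ matrix with rows $\xi^\mu$. A *$k$-field teacher* is one of the form

$$g(\xi)=\phi(B_1\cdot\xi,\ldots,B_k\cdot\xi),\qquad |B_a|=1 .$$

We write $\|\cdot\|$ for the operator norm and $Z$ for an independent standard Gaussian vector. Our main result is the following.

**Theorem 1.** *Let $k\ge2$ and $N\ge N_0(k,\kappa)$. For every teacher $f$ there is a $k$-field teacher $g$, and a joint law of $(\xi,\xi',T)$ under which $(\xi,T)$ is an example from $f$ and $(\xi',T)$ is an example from $g$, such that for any number $p$ of independent copies*

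$$\mathbb E\|X-X'\|^2\le Ck^{-1/32}(N+p).\tag{1}$$

*Here $\phi(y)=\mathbb E\,\psi(y+\varepsilon Z)$, with $|\psi|\le1$ and $k^{-1/8}\le\varepsilon\le1$.*

Thus $g$ computes $k$ fields, corrupts them with Gaussian noise, and draws its output from the result. The lower bound on the noise matters, since a single field known to infinite precision can encode a whole Boolean input.

Theorem 1 does not say that $f$ is close to $g$. A deterministic teacher may well have $g=0$. Nor does (1) follow from uniform convergence of training averages, whose error is of order $\sqrt{N/p}$ and does not vanish at finite $\alpha$. The closest approximation results known to us select a subspace using gradients of a log-likelihood, and bound a relative entropy or a Wasserstein distance [12, 13]. These require a smoothness which a deterministic teacher lacks. Our proof borrows the energy increment of the weak regularity lemma [14], the use of noisy linear observations to decompose a measure [15], and the minimax formula for subspace robust transport [16].

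We first explain why (1) controls learning. A student with $m$ hidden units has an $N\times m$ weight matrix $J$ and fields $x=J^\top\xi$. We denote by $|\cdot|_m$ the Euclidean or Frobenius norm divided by $\sqrt m$. The width $m$ may grow with $N$ in any way. The on-line rules are

$$J(\ell+1)=J(\ell)+\frac1N\Big[\xi^{\mu(\ell)}\,G_\ell\big(J(\ell)^\top\xi^{\mu(\ell)},T^{\mu(\ell)}\big)^\top-\Gamma(J(\ell))\Big],\tag{2}$$

where the path $\Omega=\{\mu(0),\mu(1),\ldots\}$ is drawn uniformly and independently from $\{1,\ldots,p\}$. A rule has *constant $L$* if

$$|G_\ell(x,T)-G_\ell(x',T')|_m\le L\big(|x-x'|_m+|T-T'|\big),\qquad |G_\ell(0,T)|_m\le L,$$

and $\Gamma$ is $L$-Lipschitz with $\Gamma(0)=0$. The rule need not be a gradient, and $\Gamma$ need not be rotation invariant. Hebbian learning with weight decay has $G=\eta T$ and $\Gamma=\gamma J$. When the two training sets have identical outputs, continuity in $T$ is not used, so AdaTron learning is then covered too.

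We measure the distance between two training sets by

$$\delta^2=\frac1p\|X-X'\|^2+\frac1p\sum_\mu(T^\mu-T'^\mu)^2 .$$

For all $m$ and all $J$ simultaneously, including weights that depend on the data,

$$\frac1p\sum_\mu\big|J^\top\xi^\mu-J^\top\xi'^\mu\big|_m^2\le\delta^2|J|_m^2 .\tag{3}$$

Hence the training averages of any $L$-Lipschitz loss differ by at most $L\delta(1+|J|_m)$, everywhere in weight space. For any prior on a bounded set of weights, the ground state energies and the free energies per example therefore differ by $O(\delta)$. Neither convexity nor replica symmetry is involved. The dynamical counterpart is as follows.

**Proposition 2.** *Let $p=\alpha N$, and let $D,D'$ be fixed training sets with $\|X\|,\|X'\|\le K\sqrt p$, where $K\ge1$. Run a rule with constant $L$ on both, with the same initial state and the same path. For $\ell\le tN$,*

$$\mathbb E_\Omega|J(\ell)-J'(\ell)|_m^2\le C_1e^{C_1t}\big(1+|J(0)|_m^2\big)\delta^2,\tag{4}$$

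*where $C_1$ depends only on $\alpha,K,L$.*

*Proof.* At a given step put $u=|J-J'|_m$ and $w=1+|J'|_m$. Let $G^\mu$ and $G'^\mu$ be the values of $G_\ell$ on example $\mu$ in the two processes. Then

$$b:=\Big[\frac1p\sum_\mu|G^\mu-G'^\mu|_m^2\Big]^{1/2}\le L(Ku+\delta w),\qquad c:=\Big[\frac1p\sum_\mu|G'^\mu|_m^2\Big]^{1/2}\le LKw .$$

Consider $N^{-1}[\xi^\mu(G^\mu)^\top-\xi'^\mu(G'^\mu)^\top]$ for uniform $\mu$. Its mean has norm at most $(Kb+\delta c)/N$. Its mean square is at most $2\alpha(K^2b^2+\delta^2c^2)/N$, because $|\xi^\mu|^2\le K^2p$ and $|\xi^\mu-\xi'^\mu|^2\le\delta^2p$. The terms with $\Gamma$ differ by at most $Lu/N$. Thus

$$\mathbb E_\Omega u^2(\ell+1)\le(1+C_1/N)\,\mathbb E_\Omega u^2(\ell)+(C_1/N)\,\delta^2\,\mathbb E_\Omega w^2(\ell).$$

The same estimates for $J'$ alone show that $\mathbb E_\Omega(1+|J'|_m^2)$ grows by at most a factor $1+C_1/N$ per step. Iterating and enlarging $C_1$ gives (4). ∎

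The usual macroscopic observable is the joint distribution of fields and outputs. For a 1-Lipschitz $\Phi$ with $|\Phi|\le1$, let

$$P_t[\Phi]=\mathbb E\,\frac1p\sum_\mu\Phi\big(J(\lfloor tN\rfloor)^\top\xi^\mu,T^\mu\big).$$

With $K=C(1+\alpha^{-1/2})$, the norm condition of Proposition 2 fails with probability at most $4e^{-p}$ [17, Theorem 4.4.5]. For non-random $J(0)$, (3) and (4) therefore give

$$|P_t[\Phi]-P'_t[\Phi]|\le C_1e^{C_1t}\big(1+|J(0)|_m\big)(\mathbb E\delta^2)^{1/2}+8e^{-p}.\tag{5}$$

The same bound holds for generalization, where $\Phi$ is evaluated on a new example. To see this, write

$$d=\xi-\xi',\qquad \Sigma=\mathbb E\,dd^\top,\qquad \Delta=X-X' .$$

For independent copies of one coupled pair, $\mathbb E\Delta^\top\Delta=p\Sigma$. Hence $\|\Sigma\|\le\mathbb E\delta^2$, which takes the place of (3). Theorem 1 thus supplies one noisy teacher that reproduces the learning process of $f$ for all these students and rules at once.

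We now turn to the proof of Theorem 1. We fix a resolution $\varepsilon\in(0,1]$ with $1/\varepsilon$ an integer. A *probe* is a vector $Y=W\xi+\varepsilon Z$, where $W$ has at most $2\varepsilon^{-6}$ orthonormal rows. Probes determine all functions that are Lipschitz in a quadratic form of bounded trace.

**Lemma 3.** *For every $A\succeq0$ with $\operatorname{tr}A=1$ there is a probe $Y$ such that every 1-Lipschitz $F:\mathbb R^N\to\mathbb R$ obeys*

$$\mathbb E\operatorname{Var}\big(F(A^{1/2}\xi)\,\big|\,Y\big)\le C\varepsilon^2 .$$

*Proof.* Lasry–Lions regularization [18] gives, in any dimension, a 1-Lipschitz function within $\varepsilon$ of $F$ whose gradient is $\varepsilon^{-1}$-Lipschitz. We may therefore assume that $F$ has this property.

Partition the indices into blocks $l$, with weights $a_l=\sum_{i\in l}A_{ii}$. An index with $A_{ii}>\varepsilon^4$ forms a block by itself, called heavy. The other indices are grouped greedily into light blocks with $a_l\le2\varepsilon^4$, all but at most one of which have $a_l>\varepsilon^4$. There are at most $2\varepsilon^{-4}$ blocks. Let the rows of $W_l$ be the leading $\varepsilon^{-2}$ eigenvectors of the principal submatrix $A_l$, or all of them if there are fewer. The vectors $Y_l=W_l\xi+\varepsilon Z_l$ together form a probe $Y$.

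Write $\xi=\xi_l+\xi_{-l}$ for the parts inside and outside block $l$. Given $Y$ the blocks remain independent, so the Efron–Stein inequality gives

$$\mathbb E\operatorname{Var}(F\mid Y)\le\sum_l\mathbb E\operatorname{Var}(F\mid Y,\xi_{-l}).$$

Each term is at most the mean square error of any prediction of $F(A^{1/2}\xi)$ from $(Y,\xi_{-l})$. For a heavy block, we replace $\xi_l$ by $W_l^\top Y_l$. The mean square error is at most $\varepsilon^2a_l$.

For a light block, put $u=A^{1/2}\xi_{-l}$ and $v=\nabla F(u)$, and predict $F(u)+v\cdot A^{1/2}W_l^\top Y_l$. The error is

$$v\cdot A^{1/2}(\xi_l-W_l^\top Y_l)+r,\qquad |r|\le|A^{1/2}\xi_l|^2/2\varepsilon .$$

The vector $\xi_l-W_l^\top Y_l$ is centred and independent of $v$. Its covariance is $\varepsilon^2$ on the chosen eigenvectors of $A_l$, and $1$ on the others, whose eigenvalues are at most $\varepsilon^2a_l$. As $|v|\le1$, the first term has mean square at most $\varepsilon^2a_l$. Fourth moments of unit projections of $\xi$ are bounded, so $\mathbb Er^2\le Ca_l^2/\varepsilon^2\le2C\varepsilon^2a_l$. Summing over $l$ proves the lemma. ∎

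The central step is that teachers which no probe can tell apart have training sets that are close in operator norm.

**Proposition 4.** *Let $f,g$ be teachers with $\mathbb Ef=\mathbb Eg$ and*

$$\big\|\mathbb E[f-g\mid Y]\big\|_{L^2}\le\varepsilon\quad\text{for every probe }Y.\tag{6}$$

*For $N\ge N_0(\varepsilon,\kappa)$ their examples can be coupled, with equal outputs, so that $\mathbb E\|\Delta\|^2\le C\varepsilon^{1/4}(N+p)$ for any number $p$ of independent copies.*

*Proof.* Under any coupling, the Cauchy–Schwarz inequality gives

$$\mathbb Ee^{v\cdot d}\le e^{2\kappa^2|v|^2}.\tag{7}$$

For $A\succeq0$ of unit trace, each moment of $U=|A^{1/2}d|$ is therefore bounded by a constant. By Hölder's inequality, for any event $\mathcal E$,

$$\mathbb EU^2\le C(\mathbb EU)^{0.9},\qquad \mathbb E[U^2\mathbf 1_{\mathcal E}]\le C\,\mathbb P(\mathcal E)^{0.9}.\tag{8}$$

*(a) A coupling with small covariance.* Fix $A$, and let $Y$ be the probe of Lemma 3. Let $h=F(A^{1/2}\xi)$, with $F$ 1-Lipschitz and $F(0)=0$. Then $\|h\|_{L^2}\le1$, and

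$$|\mathbb E(f-g)h|\le\big\|\mathbb E[f-g\mid Y]\big\|_{L^2}+2\big\|h-\mathbb E[h\mid Y]\big\|_{L^2}\le C\varepsilon .$$

Let $\nu$ be the input law. For each $\tau=\pm1$, the measures $\frac12(1+\tau f)\nu$ and $\frac12(1+\tau g)\nu$ have equal mass. Kantorovich–Rubinstein duality for the cost $|A^{1/2}(\xi-\xi')|$, applied to each $\tau$, gives a coupling with equal outputs and $\mathbb EU\le C\varepsilon$. By (8), it has $\operatorname{tr}A\Sigma\le C\varepsilon^{0.9}$.

This coupling depends on $A$. However, the couplings with equal outputs form a convex and weakly compact set. On it $\Sigma$ is affine, and is continuous by (7). The attainable matrices $\Sigma$ thus form a compact convex set, and the minimax theorem gives

$$\min_\Sigma\|\Sigma\|=\min_\Sigma\max_A\operatorname{tr}A\Sigma=\max_A\min_\Sigma\operatorname{tr}A\Sigma .\tag{9}$$

So a single coupling has $\|\Sigma\|\le C\varepsilon^{0.9}$.

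*(b) Removing long displacements.* One row with $|d|^2$ of order $N$ would spoil the bound on $\|\Delta\|$. The event $\mathcal E=\{|d|^2>\varepsilon^{0.3}N\}$ has probability at most $C\varepsilon^{0.6}$, by Markov's inequality. We change the coupling on this event.

For each $\tau$, let $\lambda$ and $\lambda'$ be the distributions of $\xi$ and $\xi'$ restricted to $\mathcal E\cap\{T=\tau\}$. They have equal mass, and both are at most $\nu$. For a closed set $S$, let $S^r$ be the set of points which differ from some point of $S$ in at most $r$ coordinates. Every product measure satisfies

$$\nu(S)\,[1-\nu(S^r)]\le e^{-r^2/N}$$

[19, Proposition 2.1.1]. One of the two factors is at most $\beta=e^{-r^2/2N}$, and in either case $\lambda(S)\le\lambda'(S^r)+\beta$. By Strassen's theorem [20], these inequalities imply that $\lambda$ and $\lambda'$ have a coupling in which, outside mass $\beta$, at most $r$ coordinates differ. We use it on $\mathcal E$, with $r=N^{2/3}$. The laws of $(\xi,T)$ and $(\xi',T)$ are unchanged. By (8), applied to $A$ of rank one, the new coupling has

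$$\|\Sigma\|\le\sigma^2:=C\varepsilon^{0.54}.$$

Outside mass $2\beta$, the inequality $|d|^2>\varepsilon^{0.3}N$ now requires a component of $\xi$ or $\xi'$ to exceed $\frac12\varepsilon^{0.15}N^{1/6}$ in modulus. Its probability therefore decays faster than any power of $N$. Since $\mathbb E|d|^4\le CN^2$, this event contributes at most $\varepsilon$ to $\mathbb E|d|^2$ for $N\ge N_0$. Consequently

$$\mathbb E\max_\mu|d^\mu|^2\le\varepsilon^{0.3}N+\varepsilon p.\tag{10}$$

*(c) The operator norm.* Adding rows can only increase the norm, so we may assume $p\ge N$. We separate large and small entries of $\Delta v$, as is customary for sample covariance matrices [21]. Let $\Lambda=\sup_{|v|\le1}\sum_\mu|d^\mu\cdot v|$. Symmetrization and contraction [22, Lemma 6.3 and Theorem 4.12], with independent random signs $s_\mu$, give

$$\|\Lambda\|_{L^2}\le p\sigma+4\Big(\mathbb E\Big|\sum_\mu s_\mu d^\mu\Big|^2\Big)^{1/2}\le p\sigma+4\sigma\sqrt{pN}\le5p\sigma .$$

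Fix $1\le n\le p$. For a unit vector $v$, the entries of $\Delta v$ other than the $n$ largest have modulus at most $\Lambda/n$. Their squares sum to at most $\Lambda^2/n$. Hence

$$\|\Delta\|^2\le\frac{\Lambda^2}{n}+\sup_c|\Delta^\top c|^2\le\frac{\Lambda^2}{n}+\max_\mu|d^\mu|^2+\sup_c\sum_{\mu\ne\mu'}c_\mu c_{\mu'}\,d^\mu\cdot d^{\mu'},\tag{11}$$

where $c$ runs over unit vectors with at most $n$ non-zero entries.

The last sum is four times the average, over uniformly random $I\subset\{1,\ldots,p\}$, of its part with $\mu\in I$ and $\mu'\notin I$. For fixed $I$, this part is at most $\sup_{b,b'}(\Delta^\top b)\cdot(\Delta^\top b')$. Here $b$ and $b'$ lie in the unit ball, have at most $n$ non-zero entries, and are supported in $I$ and $I^c$ respectively. At the cost of a factor 2 we restrict them to $\frac14$-nets on each support, which leaves at most $(9ep/n)^{2n}$ pairs. Given the rows in $I^c$, each product is sub-Gaussian with parameter $2\kappa\|\Delta_{I^c}\|$, by (7). The last term of (11) thus has expectation at most

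$$C\sqrt{n\ln(ep/n)}\;\mathbb E\|\Delta\|\le\tfrac12\mathbb E\|\Delta\|^2+Cn\ln(ep/n).$$

It follows that

$$\mathbb E\|\Delta\|^2\le50\sigma^2p^2/n+2\,\mathbb E\max_\mu|d^\mu|^2+Cn\ln(ep/n).$$

Taking $n=\lceil\varepsilon^{0.27}p\rceil$ and using (10) completes the proof. ∎

*Proof of Theorem 1.* Put $1/\varepsilon=\lfloor(k/2)^{1/8}\rfloor$. We build a list $\mathcal Y$ of probes with independent noises, starting from the empty list. Whenever some probe $Y$ with fresh noise satisfies

$$\big\|\mathbb E[f\mid\mathcal Y,Y]-\mathbb E[f\mid\mathcal Y]\big\|_{L^2}>\varepsilon,$$

we append it. Each such step raises $\|\mathbb E[f\mid\mathcal Y]\|_{L^2}^2\le1$ by more than $\varepsilon^2$. The process therefore stops with at most $2\varepsilon^{-8}\le k$ noisy fields.

Define $\psi(\mathcal Y)=\mathbb E[f\mid\mathcal Y]$ and $g(\xi)=\mathbb E[\psi(\mathcal Y)\mid\xi]$. This is a $k$-field teacher of the stated form, and $\mathbb Eg=\mathbb Ef$. A fresh probe $Y$ is independent of $\mathcal Y$ given $\xi$, so

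$$\mathbb E[f-g\mid Y]=\mathbb E[f-\psi\mid Y]=\mathbb E\big[\,\mathbb E[f\mid\mathcal Y,Y]-\psi\,\big|\,Y\big].$$

The stopping condition gives (6), and Proposition 4 gives (1). ∎

This brings arbitrary teachers within reach of the existing mean-field theories. For fixed $k$, the functions $\phi$ have uniformly bounded derivatives of every order. Along a subsequence, $\phi$ and the overlaps $B_a\cdot B_b$ therefore converge. The output can be written as $\operatorname{sgn}[\phi-z]$ with $z$ uniform on $[-1,1]$. Proposition 2, whose proof does not need binary outputs, allows us to smooth this sign. For Gaussian inputs, fixed width, weight decay and smooth gradient rules, what remains after a random rotation is a model of the type solved in [6].

We next ask how many fields are really needed. The exponent in (1) has not been optimized. For Gaussian inputs a different construction gives the exact order, at every system size, if we no longer insist on a smooth $\phi$.

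**Theorem 5.** *Let the inputs be standard Gaussian. For every $N$, every $k\ge1$ and every teacher $f$ there is a subspace $V$ of dimension at most $k$, with projector $\Pi_V$, for which the following holds. The examples of $f$ and of $g=\mathbb E[f\mid\Pi_V\xi]$ can be coupled with equal outputs, so that for every $p$*

$$\mathbb E\delta^2\le\frac{2\ln2}{k}+\frac8{\sqrt p}.\tag{12}$$

*Conversely, for $N\ge2k$ there is a teacher such that any coupling of its training set with that of any $k$-field teacher, with equal outputs, has $\mathbb E\delta^2\ge c_k^2/k$. Here $c_k^2\to1/(2\pi)$ as $k\to\infty$.*

*Proof.* Let $I(V)$ be the mutual information between $T$ and $\Pi_V\xi$, and put $\theta=(\ln2)/k$. Starting from $V=\{0\}$, we enlarge $V$ whenever this gains more than $\theta$ per added dimension. At the end $\theta\dim V\le I(V)\le\ln2$, so $s=\dim V\le k$. Moreover

$$I(V')-I(V)\le\theta\,(\dim V'-s)\qquad\text{for all }V'\supset V.\tag{13}$$

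Fix $A\succeq0$ of unit trace. Let $e_1,\ldots,e_s$ be an orthonormal basis of $V$. Complete it with eigenvectors $e_{s+1},\ldots,e_N$ of the compression of $A$ to $V^\perp$, with eigenvalues $a_{s+1}\ge\cdots\ge a_N$, and put $a_{N+1}=0$. We transport one coordinate at a time, as in Talagrand's inequality [23], using Föllmer's drift (see [24]). The order of the coordinates is what makes (13) useful.

Write $\xi=\sum_i(w_i-w_{i-1})e_i$, where $w_t$, $0\le t\le N$, is a scalar Brownian motion. For an output $\tau$ of probability $\pi_\tau>0$, let $M_t$ be the probability of $T=\tau$ given the path up to time $t$. This is a bounded continuous martingale, and conditioning on $T=\tau$ changes the law of the path by the density $M_N/\pi_\tau$. Under the conditioned law $M$ stays positive. Martingale representation and Girsanov's theorem then give an adapted drift $u$, and a Brownian motion $\tilde w$ in the filtration of $w$, with

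$$w_t=\tilde w_t+\int_0^tu\,dt',\qquad \ln\frac{M_t}{\pi_\tau}=\int_0^tu\,d\tilde w+\frac12\int_0^tu^2dt' .\tag{14}$$

The supermartingale $\exp(-\frac12\int u\,d\tilde w-\frac18\int u^2)$ has mean at most 1. By (14) it equals $(\pi_\tau/M_t)^{1/2}\exp(\frac18\int u^2)$. As $M_t\le1$, averaging over $\tau$ gives

$$\mathbb E\exp\Big(\frac18\int_0^Nu^2dt\Big)\le\sum_\tau\sqrt{\pi_\tau}\le\sqrt2 .\tag{15}$$

In particular the stochastic integral in (14) has zero mean. Therefore

$$\mathbb E\int_0^ju^2dt=2I(\operatorname{span}\{e_1,\ldots,e_j\}).\tag{16}$$

Define $\xi'$ by using the increments of $w$ for $i\le s$ and those of $\tilde w$ for $i>s$. The latter are standard Gaussian and independent of $(\Pi_V\xi,T)$, so $(\xi',T)$ is an example from $g$. The displacement lies in $V^\perp$ and has components $d_i=\int_{i-1}^iu\,dt$, with $d_i^2\le\int_{i-1}^iu^2dt$. By (15), $\mathbb E|d|^4\le128(\sqrt2-1)<64$. By (13), (16) and summation by parts,

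$$\operatorname{tr}A\Sigma=\sum_{j>s}(a_j-a_{j+1})\sum_{s<i\le j}\mathbb Ed_i^2\le2\theta\sum_{j>s}(a_j-a_{j+1})(j-s)\le2\theta .$$

We apply (9) within the closed convex set of couplings with $\mathbb E|d|^4\le64$. One of them has $\|\Sigma\|\le2\theta$. For independent copies of it,

$$\mathbb E\|\Delta\|^2\le p\|\Sigma\|+\mathbb E\Big\|\sum_\mu\big(d^\mu(d^\mu)^\top-\Sigma\big)\Big\|_{\rm F}\le2\theta p+8\sqrt p ,$$

which is (12).

For the converse take $f=\operatorname{sgn}[\sum_{i\le2k}\xi_i^2-2k]$. Given any $k$-field teacher, choose a $k$-dimensional subspace of the span of the first $2k$ axes which is orthogonal to all $B_a$. Let $\Pi$ be its projector, and $r(\xi)=|\Pi\xi|-\mathbb E|\Pi\xi|$. Independence gives $\mathbb E[Tr(\xi')]=0$. The number $c_k=\mathbb E[Tr(\xi)]$ depends on $k$ only. By the central limit theorem and $\mathbb Er^2\le1$,

$$c_k\to\mathbb E\big[Z_1\operatorname{sgn}(Z_1+Z_2)\big]/\sqrt2=1/\sqrt{2\pi}.$$

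Since $|r(\xi)-r(\xi')|\le|\Pi d|$, every row has $\mathbb E|\Pi d^\mu|^2\ge c_k^2$. Hence $pc_k^2\le\mathbb E\|\Delta\Pi\|_{\rm F}^2\le k\,\mathbb E\|\Delta\|^2$. ∎

Finally, we return to general inputs and decide when a given mismatch is equivalent to a given noise model.

**Theorem 6.** *Let $N\to\infty$ with $p/N\to\alpha\in(0,\infty)$. For any two sequences of teachers $f_N$ and $g_N$ the following are equivalent.*

1. *For every $R$, $\ \sup_{J\in\mathbb R^N,\,|J|\le R}\big|\mathbb E\big[(f_N-g_N)(\xi)\,e^{iJ\cdot\xi}\big]\big|\to0$.*
2. *The examples can be coupled so that $p$ independent copies have $\mathbb E\delta^2\to0$.*
3. *For every $t\ge0$ and $L$, one has $P_t[\Phi]-P'_t[\Phi]\to0$, uniformly over widths $m$, rules with constant $L$, non-random initial states with $|J(0)|_m\le L$, and 1-Lipschitz $\Phi$ with $|\Phi|\le1$.*

*Proof.* Statement 2 implies statement 3 by (5). Statement 3 implies statement 1, on taking $t=0$, $m=1$ and $\Phi=T\cos x$ or $T\sin x$.

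Assume statement 1. At $J=0$ it gives $\mathbb Ef_N-\mathbb Eg_N\to0$. By randomly flipping outputs of one sign, we can make the two means equal while changing a vanishing expected fraction of the outputs of $g_N$. This affects neither statement 1 nor statement 2.

Fix $\varepsilon$, and take any sequence of probes $Y=W\xi+\varepsilon Z$. Passing to subsequences, we may fix their dimension. Let $\varrho_N$ be the density of $Y$, and put $q_N(y)=\varrho_N(y)\,\mathbb E[f_N-g_N\mid Y=y]$. Its Fourier transform is

$$\hat q_N(\omega)=e^{-\varepsilon^2|\omega|^2/2}\,\mathbb E\big[(f_N-g_N)\,e^{i\omega\cdot W\xi}\big].$$

This tends to zero in $L^1$ by dominated convergence, so $q_N\to0$ uniformly. Since $|q_N|\le2\varrho_N$ and $\mathbb E|Y|^2$ is bounded, also $\int|q_N|\to0$. Thus

$$\big\|\mathbb E[f_N-g_N\mid Y]\big\|_{L^2}^2\le2\int|q_N|\to0 .$$

The probes were arbitrary, so (6) holds for all large $N$. Proposition 4, with $\varepsilon\to0$ sufficiently slowly, gives statement 2. ∎

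Statement 1 concerns only the joint distribution of the output and the field of one perceptron which has seen no data. Theorem 6 says that these distributions determine the entire learning process, however often the examples are recycled within a finite time and however wide the student is.

As an illustration, consider the reversed wedge $T_a(y)=\operatorname{sgn}[y(a-y)(a+y)]$ of [7], with $y=B\cdot\xi$ and $B_i=O(N^{-1/2})$. We compare it with the perceptron $B$ whose output is flipped with probability $\lambda$. Statement 1 with $J$ parallel to $B$ would force $T_a(y)=(1-2\lambda)\operatorname{sgn}y$ almost everywhere. This fails for $0<a<\infty$, in agreement with [7].

The situation is different for a committee of reversed wedges. Take Gaussian inputs, orthonormal $B_1,\ldots,B_H$ with $H\to\infty$, and

$$T=\operatorname{sgn}S,\qquad S=H^{-1/2}\sum_bT_a(y_b),\qquad y_b=B_b\cdot\xi .$$

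Let $\rho_a=\mathbb E[yT_a(y)]=\sqrt{2/\pi}\,(1-2e^{-a^2/2})$, and put $\zeta_b=\rho_ay_b+\sqrt{1-\rho_a^2}\,Z_b$. The variables $T_a(y_b)$ and $\zeta_b$ have the same mean, the same variance and the same covariance with $y_b$. Taylor expansion therefore gives

$$\big|\mathbb E\big[(e^{iuT_a(y_b)}-e^{iu\zeta_b})\,e^{ijy_b}\big]\big|\le C\big(|u|j^2+u^2|j|+|u|^3\big).$$

Put $u=\omega/\sqrt H$ and $j=J\cdot B_b$, and sum over $b$. The characteristic functions of $(S,J\cdot\xi)$ and $(H^{-1/2}\sum_b\zeta_b,J\cdot\xi)$ then differ by $O(H^{-1/2})$, uniformly for bounded $\omega$ and $J$. The limit of $S$ has no atom at zero, so statement 1 holds with the noisy perceptron

$$T'=\operatorname{sgn}\Big[\rho_a\,B\cdot\xi+\sqrt{1-\rho_a^2}\,z\Big],\qquad B=H^{-1/2}\sum_bB_b,\qquad z\sim\mathcal N(0,1).$$

For this teacher the parameter $\rho_a$ of [7] is exactly a noise parameter, for every rule covered by Theorem 6. At $a=\sqrt{2\ln2}$ the committee is equivalent to random outputs. The example is a dynamical counterpart of the unspecialized phase known from the statics of large committee machines [25].

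In conclusion, for learning with restricted training sets the noisy teachers with finitely many fields are dense among all teachers, and two teachers are equivalent precisely when their single-field statistics agree. The restriction to finitely many fields in mean-field theories of such processes thus entails no loss of generality. Our dynamical statements require a Lipschitz rule and a time $t$ that stays finite as $N\to\infty$, and they do not cover the discontinuous perceptron rule. The comparison of training sets and of error landscapes is free of these restrictions. Whether the rate $1/k$ can also be attained for Boolean inputs remains open.
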